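# Costly Communication to a Privately Informed Agent: A Sharp Transition for Threshold Policies in a Gaussian Matching Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a two-agent team in which one agent observes a Gauss–Markov state and may report it at a price. The other agent has a private noisy observation and must match the state in squared error. Both noises are isotropic, and either the previous state is common information or the states are i.i.d. We ask whether it is optimal to speak exactly when the state is far from its prediction. For a scalar state and every price, the answer is yes if and only if the innovation variance is at most the variance of the observation noise. Above this signal-to-noise ratio, every optimal silence set consists of infinitely many intervals. In higher dimensions, thresholds fail above the same ratio at every price, and we prove them optimal at or below it for prices up to an explicit bound. Finally, when the price tends to zero and the ratio grows sufficiently fast, the optimal saving over always speaking is asymptotically an explicit multiple of the sphere packing density.

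**Keywords:** Decentralized team problem, Common information, Costly communication, Remote estimation, Side information, Sphere packing.

## 1. Introduction

When messages are costly, an informed agent must decide when to speak, and its teammate must decide what silence means. Each decision depends on the other, so their joint design is a nonconvex team problem with signaling, as in the counterexample of Witsenhausen (1968). The common information (CI) approach (Nayyar et al., 2013b) decomposes such problems over time. It leaves open the optimization over prescriptions within each step.

Kao, Subramanian and Wei solve this optimization for a binary matching problem. One agent sees the state and may report it at a price, while the other sees a private noisy copy. Under their optimal policy the previous state becomes CI. The informed agent then either never speaks, or speaks exactly when the less likely transition occurs. With two states, an informative silence identifies the state, so the second agent never has to combine silence with its own observation. They leave larger state spaces open.

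For continuous states, speaking only when surprised means using a threshold policy. Imer and Başar (2010) optimized within this class. Its global optimality was proved by Lipsa and Martins (2011) for scalar Gauss–Markov sources, and by Nayyar et al. (2013a) for energy harvesting sensors and isotropic vector sources. Both use rearrangement arguments related to those of Hajek et al. (2008); see also Molin and Hirche (2012) and Chakravorty and Mahajan (2017). Later work treats noisy messages (Gao et al., 2018), finite Markov sources (Talli et al., 2024) and learned decoders of silence (Aggarwal et al., 2025). The threshold theorems above assume that the receiver has no sensor of its own.

A private sensor changes the problem, because the sender no longer knows the receiver's estimate. It also permits binning: silence can convey the fine position of the state while the sensor supplies the coarse position. This idea comes from source coding (Wyner and Ziv, 1976). It also appears in numerically optimized zero-delay codes (Akyol et al., 2014), and lattice strategies are known to be effective in Witsenhausen's problem (Mitter and Sahai, 1999; Grover et al., 2013). We know of no earlier result that decides between thresholds and binning when messages are priced individually.

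**Main Contributions:** We consider the Gaussian version of the matching problem in dimension $d$, with squared error, isotropic noises, and the previous state in the CI. Let $\sigma^2$ be the ratio of the innovation variance to the observation noise variance.

- If $\sigma\le1$, a centered threshold is the unique globally optimal prescription. We prove this for every price when $d=1$. When $d\ge2$, we prove it for prices up to $(d+2)/(4d)$ times the per-step cost of never speaking (Theorem 5).
- If $\sigma>1$, then in every dimension and at every price, each optimal silence set is unbounded and nonconvex. When $d=1$ it has infinitely many components (Theorem 6).
- The difference can be substantial. In a scalar example, binning costs at least 15% less than every threshold policy once $\sigma$ is large (Proposition 9). For small prices and sufficiently large $\sigma$, finding the leading term of the optimal saving is equivalent to finding the sphere packing density of $\mathbb R^d$ (Theorem 10).

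The main step is an explicit dual certificate that splits the team problem into a separate problem for each private observation.

## 2. Problem Formulation

**The Gaussian Matching Problem:** A1 is the informed agent and A2 is the partially informed agent. The state evolves in $\mathbb R^d$ as $S_t=FS_{t-1}+X_t$, where $F$ is any matrix and $S_0$ is known. The variables $X_t\sim\mathcal N(0,\sigma^2I)$ and $N_t\sim\mathcal N(0,I)$ are mutually independent. Time-step $t$ proceeds as follows.

- A1 observes $S_t$, and A2 privately observes $O_t=S_t+N_t$.
- A1 chooses $U_t\in\{0,1\}$, which A2 sees. If $U_t=1$, then A2 also receives $S_t$.
- A2 chooses $A_t\in\mathbb R^d$, and the team pays $cU_t+|S_t-A_t|^2$, where $c>0$.
- The state $S_t$ is disclosed to both agents.

The agents know the model, have perfect recall, and may randomize. They minimize the expected cost discounted by $\lambda\in(0,1)$. Disclosure plays the role of Corollary 6 of Kao et al., where the reward reveals the state. It is unnecessary when $F=0$, since the optimal policies below then make no use of the past.

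**The One-Step Problem:** Subtracting the common prediction $FS_{t-1}$ leaves $X\sim\mathcal N(0,\sigma^2I)$ and $Y=X+N$. A *prescription* is a pair $(\psi,f)$ of measurable functions. Here $\psi(x)\in[0,1]$ is the probability of silence, and $f(y)$ is A2's estimate under silence. The expected cost is $c-G(\psi,f)$, where
$$
G(\psi,f)=\mathbb E\big[\psi(X)(c-\ell_f(X))\big],\qquad \ell_f(x)=\mathbb E|x-f(x+N)|^2 . \tag{1}
$$
We call $G$ the *saving* and write $G^*=\sup G$. When $\psi=\mathbf 1_{\mathcal D}$, we call $\mathcal D$ the *silence set*. A *threshold prescription* is one whose silence set is a ball.

**Solution Approach:** In Section 3 we construct a multiplier $w(y)$ that allows the silence set to be optimized separately for each observation $y$. This relaxation turns out to be tight under the conditions of Theorem 5. When $\sigma>1$, adding a distant component improves any bounded silence set. Section 4 quantifies the benefit of many components, and Section 5 replaces the price with a budget.

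## 3. Stochastic Control Viewpoint: Structural Results and the Optimal Policy

**Notation:** Let $\rho=\sigma^2/(1+\sigma^2)$. Given $Y=y$, the law of $X$ is $\mathcal N(\rho y,\rho I)$. Never speaking costs $\rho d$ per step, and $\sigma\le1$ is equivalent to $\rho\le1/2$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. We identify a radial function with its profile. For $B_\theta=\{|x|<\theta\}$, define
$$
f_\theta(y)=\mathbb E[X\mid Y=y,\ X\in B_\theta]=\eta(|y|)\,y .
$$
Let $c(\theta)$ be the value of $\ell_{f_\theta}$ on the sphere $|x|=\theta$. Throughout, $w_0=0.245$.

### 3.1. The Common Information Approach

**Lemma 1** *The supremum $G^*$ is positive and attained. A policy is optimal if and only if, conditionally on the past, it almost surely incurs expected cost $c-G^*$ at every step. Up to null sets, every maximizer of (1) has the form*
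$$
\psi=\mathbf 1_{\mathcal D},\qquad \mathcal D=\{\ell_f<c\},\qquad f(y)=\mathbb E[X\mid Y=y,\ X\in\mathcal D].
$$
*The set $\mathcal D$ is open, and for some finite $C_0$,*
$$
|f(y)-\rho y|^2\le4\rho\log\frac{2^{d/2}}{\mathbb P(X\in\mathcal D\mid Y=y)}\le C_0(1+|y|^2). \tag{2}
$$

**Proof** The pair $(X_t,N_t)$ is independent of the past, and disclosure removes any effect of a decision on later steps. Existence follows from compactness. See Appendix A.1. ■

The equations in Lemma 1 express only person-by-person optimality. To obtain global optimality, we next study truncated Gaussian posteriors.

### 3.2. Structural Results for Truncated Posteriors

Let $\xi\sim\mathcal N(\mu,I)$ and $r=|\mu|$. Define $T$ and, for $s>0$, $R$ by
$$
T(s,r)=\mathbb E(s-|\xi|^2)_+,\qquad \mathbb E[\xi\mid|\xi|^2\le s]=R(s,r)\,\mu .
$$
Put $u=1-R$ and $m=ru$, so that $m$ is the distance by which truncation moves the mean. Rescaling gives
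$$
\eta(|y|)=\rho\,R(\theta^2/\rho,\sqrt\rho\,|y|). \tag{3}
$$
Each positive level set of $T$ is a smooth curve $s=s(r)$. A dot denotes the derivative in $r$ along this curve.

**Lemma 2** *We have $0<R<s/(d+2)$, and $R$ is nonincreasing in $r$ for fixed $s$. Along a level curve, $\dot s=2rR$, and:*

*(a) in every dimension, $\dot m\le u$ whenever $R\le1/2$;*

*(b) if $d=1$, then $\dot m\le\max\{u,w_0\}$ everywhere.*

**Proof** We express $R$ through noncentral chi-square distributions and use the Bessel recurrence. See Appendix A.2. ■

**Lemma 3** *Fix $s>0$, $\mu\ne0$ and $w>0$. Suppose either that $R<1/2$ and $w\ge u$, or that $d=1$ and $w\ge\max\{u,w_0\}$. Then for all $\delta\in\mathbb R^d$,*
$$
\mathbb E\Big(w(s-|\xi|^2)+2\delta\cdot(\xi-R\mu)-|\delta|^2\Big)_+\le w\,\mathbb E(s-|\xi|^2)_+ . \tag{4}
$$

**Proof** After completing the square, the claim compares two balls, and it follows by integrating Lemma 2 along a level curve. See Appendix A.3. ■

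For $w=1$, inequality (4) follows from the theorem of Prékopa (1973): its left side is log-concave in $\delta$ and stationary at zero. That multiplier is too large for our purpose. We use
$$
w(y)=\begin{cases}\max\{1-2\eta(|y|),\,w_0\},&d=1,\\ 1-2\eta(|y|),&d\ge2,\end{cases}\qquad W(x)=\mathbb E\,w(x+N). \tag{5}
$$

**Lemma 4** *Let $\sigma\le1$ and $\theta>0$. The function*
$$
k(x)=\ell_{f_\theta}(x)-c(\theta)-W(x)(|x|^2-\theta^2)
$$
*is negative for $|x|<\theta$ and positive for $|x|>\theta$.*

**Proof** We split $k$ into an increasing function of $|x|$ and a term that has the required sign by Gaussian integration by parts. See Appendix A.4. ■

### 3.3. Characterization of the Optimal Policy

**Theorem 5** *Let $\sigma\le1$. Suppose that $d=1$ and $c>0$, or that $d\ge2$ and $0<c\le\rho(d+2)/4$. Then there is $\theta>0$ with $c(\theta)=c$ such that $(\mathbf 1_{B_\theta},f_\theta)$ is the unique optimal prescription, up to null sets. Hence the following policy is optimal:*
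$$
U_t=\mathbf 1\{|S_t-FS_{t-1}|\ge\theta\},\qquad
A_t=\begin{cases}S_t,&U_t=1,\\ FS_{t-1}+f_\theta(O_t-FS_{t-1}),&U_t=0.\end{cases}
$$

**Proof** Since $\rho\le1/2$, equation (3) gives $1-2\eta\ge1-R$. This allows us to apply Lemma 3 to the posterior given $Y$. Averaging over $Y$ yields, for every prescription,
$$
G(\mathbf 1_{B_\theta},f_\theta)-G(\psi,f)\ \ge\ \mathbb E\big[(\psi-\mathbf 1_{B_\theta})(X)\,k(X)\big]. \tag{6}
$$
Lemma 4 makes the right side nonnegative. See Appendix B.1. ■

**Theorem 6** *Let $\sigma>1$, $d\ge1$ and $c>0$. Every optimal silence set meets every half-space in positive measure, and it does not agree almost everywhere with a convex set. If $d=1$, it is a union of infinitely many disjoint open intervals, and this cannot be reduced to a finite union by changing a null set.*

**Proof** A new component at distance $L$ saves about $e^{-L^2/(2\sigma^2)}$. The confusion it causes for the existing components costs about $e^{-L^2/2}$. See Appendix B.2. ■

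**Corollary 7** *For a scalar state and any price $c>0$, a threshold prescription is optimal if and only if $\sigma\le1$. The same equivalence holds for $d\ge2$ when $c\le\rho(d+2)/4$.*

**Remark 8** *A distant state $x$ typically produces a posterior centered near $\rho x$. This center is closer to $x$ than to the origin exactly when $\sigma>1$. Only then can A2's sensor reliably distinguish a distant silent state from the much more probable silent states near the origin.*

## 4. The High Signal-to-Noise Solution

Theorem 6 uses rare events, so it does not show that binning saves much. The next result does.

**Proposition 9** *Let $d=1$ and $c=1$. The optimal one-step cost is less than $0.846$ for every $\sigma$. The infimum of the cost over prescriptions whose silence set is an interval tends to $1$ as $\sigma\to\infty$.*

**Proof** For the first claim, A1 stays silent near a translate of $6\mathbb Z$ and A2 rounds to the nearest point of that translate. See Appendix C.1. ■

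Let $\Delta_d$ be the supremum of the densities of packings of $\mathbb R^d$ by congruent balls.

**Theorem 10** *Fix $d\ge1$. If $c\to0$ and $\sigma^2/\log(1/c)\to\infty$, then*
$$
G^*=(1+o(1))\,\frac{2\Delta_d}{d+2}\;c\left(\frac{c}{2\log(1/c)}\right)^{d/2}.
$$

**Proof** For any decoder, the set $\{\ell_f<c\}$ breaks into clusters of diameter $O(\sqrt c)$. Their mutual distances are at least $(1-o(1))\sqrt{8\log(1/c)}$. Conversely, any periodic packing at this scale gives a prescription. See Appendix C.2. ■

In particular, silence sets built on the $E_8$ and Leech lattices attain the optimal leading term in dimensions 8 and 24, by Viazovska (2017) and Cohn et al. (2017).

## 5. Model Generalizations

### 5.1. Generalization to a Communication Budget

Suppose messages are free, but at most $n$ may be sent over a finite horizon, as in Imer and Başar (2010). The objective is the total squared error. The implicit price now varies over time, so it matters that Theorem 5 covers all prices.

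**Corollary 11** *If $d=1$ and $\sigma\le1$, some optimal policy uses centered thresholds $\theta\in[0,\infty]$ that depend only on the time and the remaining budget. If $\sigma>1$, threshold policies are suboptimal already with two steps and one message.*

**Proof** The remaining budget $j$ is CI. Let $V_t(j)$ be the optimal cost from time $t$ onward. For $j\ge1$, step $t$ is problem (1) with price $V_{t+1}(j-1)-V_{t+1}(j)\ge0$. Apply Theorem 5, taking $\theta=0$ at price zero and $\theta=\infty$ when $j=0$. With two steps and one message the first price is $\rho d>0$, so Theorem 6 applies. ■

### 5.2. Remaining Cases

We have not proved threshold optimality when $d\ge2$, $\sigma\le1$ and $c>\rho(d+2)/4$. Our results also do not cover correlated states that are never disclosed. In that model A2 accumulates private observations between messages, and Lemma 1 no longer applies.

## 6. Conclusions

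When the previous state is common information, a private sensor at the receiver produces a sharp transition. In the scalar Gaussian problem, speaking only when surprised is optimal as long as the sensor is no more accurate than the common prediction. Beyond that point, the team should use silence as a code for the sensor's channel. This also matters when the model has to be learned: restricting the learner to threshold prescriptions loses nothing when $\sigma\le1$, and loses a fixed amount per step when $\sigma>1$.

## References

S. Aggarwal, D. Maity, and T. Başar. The silence that speaks: Neural estimation via communication gaps. arXiv:2512.01056, 2025.

E. Akyol, K. Viswanatha, K. Rose, and T. Ramstad. On zero-delay source-channel coding. *IEEE Trans. on Information Theory*, 60(12), 2014.

D. E. Amos. Computation of modified Bessel functions and their ratios. *Mathematics of Computation*, 28, 1974.

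J. Chakravorty and A. Mahajan. Fundamental limits of remote estimation of autoregressive Markov processes under communication constraints. *IEEE Trans. on Automatic Control*, 62(3), 2017.

H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Annals of Mathematics*, 157, 2003.

H. Cohn, A. Kumar, S. D. Miller, D. Radchenko, and M. Viazovska. The sphere packing problem in dimension 24. *Annals of Mathematics*, 185, 2017.

X. Gao, E. Akyol, and T. Başar. Optimal communication scheduling and remote estimation over an additive noise channel. *Automatica*, 88, 2018.

H. Groemer. Existenzsätze für Lagerungen im Euklidischen Raum. *Mathematische Zeitschrift*, 81, 1963.

P. Grover, S. Y. Park, and A. Sahai. Approximately optimal solutions to the finite-dimensional Witsenhausen counterexample. *IEEE Trans. on Automatic Control*, 58(9), 2013.

B. Hajek, K. Mitzel, and S. Yang. Paging and registration in cellular networks: Jointly optimal policies and an iterative algorithm. *IEEE Trans. on Information Theory*, 54(2), 2008.

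O. C. Imer and T. Başar. Optimal estimation with limited measurements. *Int. J. of Systems, Control and Communications*, 2, 2010.

H. Kao, V. Subramanian, and C.-Y. Wei. Communication enabled multi-agent cooperative reinforcement learning using the common information approach. Manuscript.

G. M. Lipsa and N. C. Martins. Remote state estimation with communication costs for first-order LTI systems. *IEEE Trans. on Automatic Control*, 56(9), 2011.

S. Mitter and A. Sahai. Information and control: Witsenhausen revisited. In *Learning, Control and Hybrid Systems*. Springer, 1999.

A. Molin and S. Hirche. Event-triggered estimation of linear systems: An iterative algorithm and optimality properties. arXiv:1203.4980, 2012.

A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli. Optimal strategies for communication and remote estimation with an energy harvesting sensor. *IEEE Trans. on Automatic Control*, 58(9), 2013a.

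A. Nayyar, A. Mahajan, and D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Trans. on Automatic Control*, 58(7), 2013b.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

P. Talli et al. Pragmatic communication for remote control of finite-state Markov processes. arXiv:2405.10672, 2024.

V. R. Thiruvenkatachar and T. S. Nanjundiah. Inequalities concerning Bessel functions and orthogonal polynomials. *Proc. Indian Academy of Sciences A*, 33, 1951.

M. Viazovska. The sphere packing problem in dimension 8. *Annals of Mathematics*, 185, 2017.

H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. on Control*, 6(1), 1968.

A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. on Information Theory*, 22(1), 1976.

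## Appendix A. Proofs of the Structural Results

### A.1. Proof of Lemma 1

Condition on both agents' pasts and on their random seeds. The current rules then form a prescription, and after a message A2 can do no better than play $S_t$. Thus every step has conditional expected cost at least $c-G^*$. Repeating a maximizer attains this bound.

For fixed $\psi$, the conditional mean is the best decoder. Its saving is
$$
\mathbb E[\psi(X)(c-|X|^2)]+\mathbb E\,\frac{|\mathbb E[\psi(X)X\mid Y]|^2}{\mathbb E[\psi(X)\mid Y]},
$$
with $0/0=0$. The fraction is at most $\mathbb E[\psi(X)|X|^2\mid Y]$. By dominated convergence, the saving is continuous on the weak-* compact metrizable set $\{0\le\psi\le1\}$. Hence a maximizer exists. Taking $f=0$ and $\mathcal D=B_{\sqrt c}$ shows that $G^*>0$.

For a maximizer, Jensen's inequality gives
$$
e^{|f(y)-\rho y|^2/(4\rho)}\le\frac{\mathbb E[e^{|X-\rho y|^2/(4\rho)}\mid Y=y]}{\mathbb E[\psi(X)\mid Y=y]}=\frac{2^{d/2}}{\mathbb E[\psi(X)\mid Y=y]}.
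$$
The denominator is at least $e^{-O(1+|y|^2)}$, because $\psi$ has positive integral over some bounded set. So $f$ grows at most linearly, and $\ell_f$ is real analytic. Since $G^*>0$, the function $\ell_f$ is not identically $c$, and $\{\ell_f=c\}$ is null. By (1), $\psi=\mathbf 1\{\ell_f<c\}$ almost everywhere. ■

### A.2. Proof of Lemma 2

**General dimension.** Put $t=r^2$ and $z=r\sqrt s$. Let $F_n$ and $p_n$ be the distribution function and density, at $s$, of the chi-square law with $n$ degrees of freedom and noncentrality $t$. We use the standard identities
$$
p_n=\tfrac12e^{-(s+t)/2}(s/t)^{(n-2)/4}I_{n/2-1}(z),\qquad F_n-F_{n+2}=2p_{n+2}=-2\partial_tF_n .
$$
They give $\mathbb E[\xi;|\xi|^2\le s]=\mu F_d+\nabla_\mu F_d=\mu F_{d+2}$. Hence $R=F_{d+2}/F_d$ and $u=2p_{d+2}/F_d$. Also $\partial_sT=F_d$ and $\partial_tT=-F_{d+2}$, so $ds/dt=R$ on a level curve.

For $j\ge0$, let
$$
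v_j=\frac{p_{d+2j+2}}{s\,p_{d+2j}}=\frac{I_{d/2+j}(z)}{zI_{d/2+j-1}(z)},\qquad v=v_1,\qquad \varepsilon=1-\frac v{v_0}.
$$
Turán's inequality $I_\nu^2>I_{\nu-1}I_{\nu+1}$, valid for $\nu,z>0$ (Thiruvenkatachar and Nanjundiah, 1951), gives $v_{j+1}<v_j$. Thus $dv_j/dz=zv_j(v_{j+1}-v_j)<0$. The Bessel recurrence reads $1/v_j=d+2j+z^2v_{j+1}$. Consequently $v\le1/(d+2)$ and $0<1/v_{j+1}-1/v_j\le2$. It also gives
$$
\frac\varepsilon v=2-z^2(v-v_2)=2-\big(1-(d+2)v\big)\Big(\frac1{v_2}-\frac1v\Big)\ge2(d+2)v .
$$
In particular, $\varepsilon\ge6v^2$, a bound of the type studied by Amos (1974).

Let $q_0=1$ and $q_j=s^jv_1\cdots v_j$. Summing $F_n-F_{n+2}=2p_{n+2}$ gives $1/u=\sum_{j\ge0}q_j$ and $R/u=\sum_{j\ge1}q_j$. Therefore
$$
g:=\frac{sv}R-1=\frac{\sum_{j\ge1}(v/v_j-1)q_j}{\sum_{j\ge1}q_j}>0 . \tag{7}
$$
For fixed $z$, the quantity $g$ increases with $s$, since $v/v_j$ increases with $j$. Equation (7) gives $R<sv\le s/(d+2)$. Differentiating $R=F_{d+2}/F_d$ yields
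$$
\partial_tR=-\frac u2(sv-R)<0,\qquad \partial_sR=\frac u2\Big(1-\frac R{sv_0}\Big). \tag{8}
$$
Since $\dot m=u-2t(\partial_tR+R\,\partial_sR)$, we obtain
$$
\frac{\dot m}u=1+t\Big(sv-2R+\frac{R^2}{sv_0}\Big)=1+z^2v\,\frac{g^2-\varepsilon}{(1+g)^2}. \tag{9}
$$

Let $Q_j=\sum_{i\ge j}q_i$. The ratios $q_{j+1}/q_j$ decrease, so $Q_{j+1}/Q_j\le Q_1/Q_0=R$. Using $v/v_j-1\le2(j-1)v$ in (7) gives
$$
g\le2v\sum_{j\ge2}\frac{Q_j}{Q_1}\le\frac{2vR}{1-R}.
$$
If $R\le1/2$, then $g^2\le4v^2<\varepsilon$, and (9) proves (a).

**Two scalar estimates.** From now on $d=1$, so
$$
v_0=\frac{\tanh z}z,\qquad v=\frac{\coth z-1/z}z .
$$
Let $D=\sqrt s-Rr>0$. We claim that
$$
mD^2\le(2/3)^{3/2}<0.5444,\qquad mD^3\le3/4 . \tag{10}
$$
Put $h(x)=\varphi(x)/\Phi(x)$ and $H(x)=x+h(x)>0$. Removing the left truncation lowers the mean. Hence $m\le h(x)$ and $D\le H(x)$ at $x=\sqrt s-r$.

For $n=2,3$, the function $hH^n$ tends to zero at both ends of the real line. Since $h'=-hH$ and $H'=1-hH$, its maximum occurs where $hH=1-H^2/n$. The maximum is therefore at most $\sup_{H>0}H^{n-1}(1-H^2/n)$, which proves (10).

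To prove (b), we assume $\dot m>u$ and show that $\dot m\le w_0$. By (9) and (a), we have $g>\sqrt\varepsilon$ and $u<1/2$. Note that $0.2238<v(3)<0.2239$.

**The case $z>3$.** Put $\kappa=Rr/\sqrt s\le zv\le0.224z$. Substituting $v_0$ and $v$ into (9) gives
$$
\dot m=\frac{mD^2}{\sqrt s}+u(1+\kappa^2)\frac{2z}{e^{2z}-1}.
$$
The function $(1+0.224^2z^2)\,2z/(e^{2z}-1)$ decreases on $[3,\infty)$ and is below $0.022$ at $3$. By (10) and $u<\dot m$, we get $\sqrt s\,\dot m<0.5444/0.978<0.557$. On the other hand,
$$
s=R(1+g)/v>R(1/v+\sqrt6)>6.91(1-u).
$$
Hence $\dot m^2(1-u)<0.045<w_0^2(1-w_0)$. The function $x^2(1-x)$ increases on $[0,1/2]$, and $u<\dot m$, so $u<w_0$. The same inequality then gives $\dot m<w_0$.

**The case $z\le3$.** Here $v\in[0.2238,1/3]$. Put $\beta=\sqrt6\,v\in(1/2,1)$ and $\gamma=(1+g)/(1+\beta)>1$. We have
$$
\frac{z^2v\varepsilon}{1-\varepsilon}=z^2(v_0-v)=1+z\tanh z-z\coth z<1 .
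$$
Together with (9) and $\beta^2\le\varepsilon<g^2$, this gives
$$
\frac{\dot m}u\le1+\Big(\frac1{\beta^2}-1\Big)\frac{g^2-\beta^2}{(1+g)^2}
=\Big(1+\frac{1-\beta}\beta\Big(1-\frac1\gamma\Big)\Big)^2\le\gamma^2 . \tag{11}
$$

Keep $z$ fixed. Let $R_0=1-w_0=0.755$, and parametrize $s$ by $sv=\alpha R_0(1+\beta)$. Then $\gamma=\alpha R_0/R$, and
$$
q_j\ge a_j\alpha^j,\qquad a_j=\prod_{i=0}^{j-1}\frac{R_0(1+\sqrt6\,v)}{1+2iv}.
$$
The numbers $a_1,a_2,a_3$ increase with $v$, because $(1+\sqrt6v)/(1+2v)$ and $(1+\sqrt6v)^2/(1+4v)$ do. The factors with $i\ge3$ decrease with $v$. Evaluating $a_1,a_2,a_3$ at $v=0.2238$ and the later factors at $v=1/3$ gives
$$
(a_1,\dots,a_6)\ge(1.168,\ 0.943,\ 0.582,\ 0.265,\ 0.099,\ 0.031).
$$
These lower bounds sum to $3.088>R_0/w_0$, and their weighted mean index is $6.541/3.088>2$. For $\alpha\ge1$, the weighted AM–GM inequality therefore gives
$$
\frac Ru=\sum_{j\ge1}q_j\ge\frac{R_0}{w_0}\alpha^2 .
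$$
In particular, $R\ge R_0$ when $\alpha\ge1$. At $\alpha=1$ this says $\gamma\le1$. Since $g$ increases with $s$, our assumption $\gamma>1$ forces $\alpha>1$. Then (11) yields $\dot m\le u\alpha^2R_0^2/R^2\le w_0R_0/R\le w_0$. ■

### A.3. Proof of Lemma 3

Let $r_0=|\mu|$, and let $s(\cdot)$ be the level curve through $(s,r_0)$. Write $u(r)$ and $m(r)$ for the values along it, and $u_0=u(r_0)$. Set $\delta=w\zeta$ and $r=|\mu-\zeta|$. After completing the square, the left side of (4) becomes
$$
w\,T\big(s-2(1-u_0)\mu\cdot\zeta+(1-w)|\zeta|^2,\ r\big).
$$
It suffices to show that the first argument of $T$ is at most $s(r)$. With $\Omega(r)=r^2-s(r)$, this reads
$$
\Omega(r)-wr^2+2(w-u_0)\,\mu\cdot(\mu-\zeta)\le\Omega(r_0)-wr_0^2+2(w-u_0)r_0^2 .
$$
Since $w\ge u_0$ and $\mu\cdot(\mu-\zeta)\le r_0r$, it is enough that $\Omega(r)-wr^2+2(w-u_0)r_0r$ be maximal at $r_0$.

By Lemma 2, $\dot\Omega=2m$. The derivative of the function in question is thus $2(p(r)-p(r_0))$, where $p(r)=m(r)-wr$. We must show that $p(r)\ge p(r_0)$ for $r<r_0$ and that $p(r)\le p(r_0)$ for $r>r_0$.

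Suppose $d=1$ and $w\ge\max\{u_0,w_0\}$. Then $p(r_0)\le0$, and Lemma 2(b) gives $\dot p\le p_+/r$. So once $p$ is nonpositive at some $r>0$, it stays nonpositive and is nonincreasing. This settles $r>r_0$. For $r<r_0$, either $p(r)>0\ge p(r_0)$, or $p$ is nonincreasing on $[r,r_0]$.

Suppose instead that $u_0>1/2$. The first argument of $T$ decreases with $w$, so we may take $w=u_0$. Then $p(r)=r(u(r)-u_0)$. By Lemma 2(a), $\dot u=(\dot m-u)/r\le0$ whenever $u\ge1/2$. Hence $u(r)\ge u_0$ for $r<r_0$, and $u(r)\le u_0$ for $r>r_0$. ■

### A.4. Proof of Lemma 4

Let $a=1-w$ and $b=2\eta-a$. By Lemma 2, $a$ is nonincreasing. For $|x|=\tau$ and $Y=x+N$, define
$$
A(\tau)=\mathbb E\,a(Y),\qquad \Lambda(\tau)=\theta^2A(\tau)+\tau A'(\tau),\qquad \Psi(\tau)=\mathbb E\big[|f_\theta(Y)|^2-b(Y)\,x\cdot Y\big].
$$
Gaussian integration by parts gives $\mathbb E[a(Y)\,x\cdot N]=\tau A'(\tau)$. Expanding $\ell_{f_\theta}$ therefore gives
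$$
k(x)=\theta^2-c(\theta)+\Psi(\tau)-\Lambda(\tau).
$$
Since $k=0$ at $\tau=\theta$, two facts suffice: $(\tau-\theta)(\Lambda(\theta)-\Lambda(\tau))\ge0$, and $\Psi$ is strictly increasing.

**The term $\Lambda$.** The variable $|Y|^2$ is chi-square with $d+2J$ degrees of freedom, where $J$ is Poisson with mean $\tau^2/2$. The conditional means $A_j=\mathbb E[a(Y)\mid J=j]$ are nonincreasing in $j$. With $E(\tau)=e^{-\tau^2/2}$, we get
$$
-A'(\tau)=\tau E(\tau)h(\tau),\qquad h(\tau)=\sum_{j\ge0}\frac{(\tau^2/2)^j}{j!}(A_j-A_{j+1}).
$$
Thus $h$ is nonnegative and nondecreasing. In particular, $A(\tau_1)-A(\tau_2)\ge h(\tau_1)(E(\tau_1)-E(\tau_2))$ for $\tau_1<\tau_2$. It follows that
$$
\begin{aligned}
\Lambda(\theta)-\Lambda(\tau)&\ge E(\tau)\big(\tau^2h(\tau)-\theta^2h(\theta)\big)\ge0,&&\tau>\theta,\\
\Lambda(\tau)-\Lambda(\theta)&\ge(\theta^2-\tau^2)E(\tau)h(\tau)+\theta^2E(\theta)\big(h(\theta)-h(\tau)\big)\ge0,&&\tau<\theta .
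\end{aligned}
$$

**The term $\Psi$.** The Jacobian of $f_\theta$ is the posterior covariance under silence. So the radial derivative $C(y)=\eta(y)+y\eta'(y)$ satisfies $0<C\le\eta$. If $d\ge2$, then $b=0$, and $\Psi=\mathbb E|f_\theta(Y)|^2$ is strictly increasing.

Now let $d=1$ and $\tau>0$. We pass to an auxiliary three-dimensional Gaussian. Take $\tilde x\in\mathbb R^3$ with $|\tilde x|=\tau$, and let $\tilde Y=\tilde x+\tilde N$ with $\tilde N$ standard normal. For the rest of this proof, $y$ denotes the random variable $|\tilde Y|$. Its density is $(y/\tau)(\varphi(y-\tau)-\varphi(y+\tau))$, so
$$
\mathbb E\,o(\tau+N)=\tau\,\mathbb E[o(y)/y]\quad\text{for odd functions }o .
$$
With $v(z)=(\coth z-1/z)/z$, we also have
$$
M(y):=\mathbb E[\tilde x\cdot\tilde Y/y\mid y]=\tau^2y\,v(\tau y).
$$
The first term of $\Psi$ has derivative $2\tau\,\mathbb E[\eta C]$. The subtracted term equals $\tau^2\mathbb E\,b(y)$, with derivative $2\tau\,\mathbb Eb+\tau\,\mathbb E[b'M]$. Hence
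$$
\Psi'(\tau)=2\tau\,\mathbb E\,K(y),\qquad K=\eta C-b-b'M/2 .
$$

The set $\{b>0\}$ is an interval $[0,y_*)$, possibly empty. Outside it, $K=\eta C>0$ almost everywhere. On it, $b=2\eta-1+w_0$, and
$$
K=(1-\eta)^2-w_0-(\eta-C)\frac{\eta y-M}y .
$$
Use the variables of Appendix A.2 with $s=\theta^2/\rho$ and $r=\sqrt\rho\,y$. Put $V=(\rho y-M)_+/\sqrt\rho\in[0,r]$. By (3) and (8), $\eta-C=\rho r^2u(sv-R)$. Moreover, $(\eta y-M)/y\le\rho V/r$. Since $\rho\le1/2$,
$$
4K\ge(1+u)^2-4w_0-ur(sv-R)V\ge0.02-u\big[r(sv-R)V-2\big]. \tag{12}
$$

We bound the last term. We have
$$
r(sv-R)=D-\frac1r\Big(1-\frac{2z}{e^{2z}-1}\Big)\le\sqrt s .
$$
If the bracket in (12) is positive, then $z\ge\sqrt s\,V>2$, and so $r(sv-R)\le D-0.92/r$. Put $\omega=V/r\in(0,1]$. For $P\ge0$ and $P_0>0$, we have $P-P_0\le4P^3/(27P_0^2)$. Together with (10), this gives
$$
u\big[r(sv-R)V-2\big]\le\frac{m\omega}V\big(DV-2-0.92\,\omega\big)\le\frac{\omega V^2}{9(2+0.92\,\omega)^2}\le\frac{V^2}{76}.
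$$
Thus $4K\ge0.02-V^2/76$ throughout $[0,y_*)$.

Finally, $V\le\sqrt\rho\,(y-M)_+$, and $y-M=\mathbb E[\tilde N\cdot\tilde Y/y\mid y]$. Hence $\mathbb EV^2\le3\rho\le3/2$. Also $V=\sqrt\rho\,y\,(1-\tau^2v(\tau y)/\rho)_+$ is nondecreasing in $y$. If $y_*>0$, it follows that $\mathbb E[V^2\mid y<y_*]\le3/2$. Since $1.5/76<0.02$, we conclude that $\mathbb EK>0$. ■

## Appendix B. Proofs of the Characterization of the Optimal Policy

### B.1. Proof of Theorem 5

**Choice of $\theta$.** The function $c(\theta)$ is continuous and at most $4\theta^2$. The decoder $f_\theta$ is odd, and it is Lipschitz with constant $\eta(0)$ because $0<C\le\eta\le\eta(0)$. Therefore $|\mathbb Ef_\theta(x+N)|\le\eta(0)|x|$, and $c(\theta)\ge(1-\eta(0))^2\theta^2$.

Since $\eta(0)\le1/2$, the function $c(\cdot)$ takes every positive value. At $\theta_*^2=\rho(d+2)/2$, Lemma 2 gives $\eta(0)\le1/4$. Hence $c(\theta_*)\ge9\rho(d+2)/32>\rho(d+2)/4$. We can thus choose $\theta$ with $c(\theta)=c$, and with $\theta\le\theta_*$ when $d\ge2$. In the latter case, $R<1/2$ for every observation.

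**The certificate.** By (3), (5) and $\rho\le1/2$, Lemma 3 applies with $w=w(y)$ for every $y\ne0$. Let $(\psi,f)$ be a prescription of finite cost. Apply the lemma to $\xi=X/\sqrt\rho$ given $Y=y$, with $\delta=(f(y)-f_\theta(y))/\sqrt\rho$. Since $0\le\psi\le1$,
$$
\begin{aligned}
&\mathbb E\Big[\psi(X)\Big(w(y)(\theta^2-|X|^2)+|X-f_\theta(y)|^2-|X-f(y)|^2\Big)\,\Big|\,Y=y\Big]\\
&\qquad\le\mathbb E\big[w(y)(\theta^2-|X|^2)_+\,\big|\,Y=y\big].
\end{aligned}
$$
Averaging over $Y$, and then conditioning on $X$, gives
$$
\mathbb E\big[\psi\,(\ell_{f_\theta}-\ell_f)\big]\le\mathbb E\big[(\mathbf 1_{B_\theta}-\psi)\,W\,(\theta^2-|X|^2)\big],
$$
where all functions are evaluated at $X$. Consequently,
$$
\begin{aligned}
G(\mathbf 1_{B_\theta},f_\theta)-G(\psi,f)&=\mathbb E[(\mathbf 1_{B_\theta}-\psi)(c-\ell_{f_\theta})]-\mathbb E[\psi\,(\ell_{f_\theta}-\ell_f)]\\
&\ge\mathbb E[(\psi-\mathbf 1_{B_\theta})\,k].
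\end{aligned}
$$
This is (6). By Lemma 4, its right side is positive unless $\psi=\mathbf 1_{B_\theta}$ almost everywhere. For that $\psi$, the unique best decoder is $f_\theta$. Lemma 1 gives the statement about policies. ■

### B.2. Proof of Theorem 6

Let $(\mathbf 1_{\mathcal D},f)$ be optimal. Suppose that, up to a null set, $\mathcal D\subset\{x\cdot\mathbf e\le b_0\}$ for some unit vector $\mathbf e$. For large $L$, define $\tilde f(y)=L\mathbf e$ when $y\cdot\mathbf e>L-\sqrt L$, and $\tilde f(y)=f(y)$ otherwise. Add to $\mathcal D$ the ball $\mathcal D_L$ of radius $\sqrt c/2$ centered at $L\mathbf e$.

The change of decoder raises the expected error on $\mathcal D$ by at most
$$
(L^2+d\sigma^2)\,\bar\Phi(L-\sqrt L-b_0)=e^{-L^2/2+o(L^2)} .
$$
For $x\in\mathcal D_L$,
$$
\ell_{\tilde f}(x)\le c/4+\mathbb E\big[|x-f(x+N)|^2;\ N\cdot\mathbf e\le\sqrt c-\sqrt L\big].
$$
By (2) and Cauchy–Schwarz, the last term is $O(L^2)\,\bar\Phi(\sqrt L-\sqrt c)^{1/2}=o(1)$. So the new component saves at least
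$$
(c/2)\,\mathbb P(X\in\mathcal D_L)=e^{-L^2/(2\sigma^2)+o(L^2)} .
$$
Since $\sigma>1$, this exceeds the loss for large $L$, contradicting optimality. Thus $\mathcal D$ meets every half-space in positive measure.

The only convex set with this property is $\mathbb R^d$. That silence set has $f(y)=\rho y$, so $\ell_f$ is unbounded, which contradicts $\mathcal D=\{\ell_f<c\}$.

Now let $d=1$, and suppose $\mathcal D$ agrees almost everywhere with a finite union of intervals. It then contains a half-line $[b_0,\infty)$ up to a null set. Hence $\mathbb P(X\in\mathcal D\mid Y=y)$ is bounded below for $y\ge0$, and (2) shows that $f(y)-\rho y$ is bounded there. This forces $\ell_f(x)\to\infty$ as $x\to\infty$, which again contradicts $\mathcal D=\{\ell_f<c\}$. ■

## Appendix C. Proofs of the High Signal-to-Noise Results

### C.1. Proof of Proposition 9

Let A1 stay silent within distance $3/4$ of $6\mathbb Z$, and let $f$ round to $6\mathbb Z$. For $|x|\le3/4$, summation by parts gives
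$$
\ell_f(x)=x^2+12\sum_{n\ge1}\sum_{\pm}(6n-3\pm x)\,\bar\Phi(6n-3\pm x).
$$
Since $t\bar\Phi(t)\le\varphi(t)$,
$$
\int_{-3/4}^{3/4}(1-\ell_f)\,dx\ge\frac32-\frac9{32}-24\,\bar\Phi(2.25)>0.925 .
$$
Averaging over translates of the lattice shows that, for every $\sigma$, some translate saves more than $0.925/6>0.154$.

For an interval $\mathcal D$, the best saving is $\mathbb E[\mathbf 1_{\mathcal D}(X)(1-\mathrm{Var}(X\mid Y,X\in\mathcal D))]$. Fix $L>0$. The probability that $X$ lies within $2L$ of an endpoint, or that $|X-\rho Y|>L$, is at most $O(L/\sigma)+2\bar\Phi(L)$. Outside this event, if $X\in\mathcal D$, then $\mathcal D$ contains $[\rho Y-L,\rho Y+L]$. The conditional variance is then at least $\rho-o(1)$ as $L\to\infty$, uniformly in $\mathcal D$ and $\sigma$. Letting $\sigma\to\infty$ and then $L\to\infty$ shows that the best saving over intervals tends to zero. ■

### C.2. Proof of Theorem 10

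Let $\omega_d$ be the volume of the unit ball, and put
$$
\kappa_c=\int(c-|x|^2)_+\,dx=\frac{2\omega_d}{d+2}\,c^{1+d/2}.
$$
We use two standard facts (Groemer, 1963; Cohn and Elkies, 2003). Periodic packings have densities arbitrarily close to $\Delta_d$. Also, the maximum number of points at mutual distance at least $2$ in a ball of radius $\varrho$ is $(\Delta_d+o(1))\varrho^d$ as $\varrho\to\infty$. Fix a small $\epsilon>0$.

**Lower bound.** Put $L=\sqrt{(8+\epsilon)\log(1/c)}$. Choose a periodic set with minimum distance $L$ and at least $(\Delta_d-\epsilon)(2/L)^d/\omega_d$ points per unit volume. A1 stays silent within $\sqrt c$ of this set, and $f$ returns its nearest point.

Suppose $|x-p|\le\sqrt c$ for a point $p$ of the set. Then $f(x+N)=p$ unless $|N|\ge L/2-\sqrt c$. In all cases, $|f(x+N)-x|\le2|N|+\sqrt c$. Hence
$$
\ell_f(x)\le|x-p|^2+c^{1+\epsilon/8+o(1)} .
$$
Averaging over translates gives
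$$
G^*\ge(1-o(1))\,\kappa_c\,(\Delta_d-\epsilon)(2/L)^d/\omega_d .
$$

**Upper bound.** Now put $L=\sqrt{(8-\epsilon)\log(1/c)}$, and let $f$ be arbitrary. Take $x,x'\in\{\ell_f<c\}$ at distance $D$. The pointwise minimum of the densities of $x+N$ and $x'+N$ has integral $2\bar\Phi(D/2)$. Integrating $D^2\le2|x-f|^2+2|x'-f|^2$ against this minimum gives
$$
D^2\,\bar\Phi(D/2)<2c .
$$
For small $c$, this forces $D<3\sqrt c$ or $D>L$. So $\{\ell_f<c\}$ splits into clusters of diameter at most $3\sqrt c$, at mutual distance at least $L$.

Fix $x_0$ in a cluster, and let $p=\mathbb Ef(x_0+N)$. For $x$ in the same cluster, Cauchy–Schwarz applied to the likelihood ratio gives
$$
|\mathbb Ef(x+N)-p|^2\le\ell_f(x_0)\big(e^{|x-x_0|^2}-1\big)\le16c^2 .
$$
Thus $\ell_f(x)\ge(|x-p|-4c)_+^2$. The Lebesgue integral of $(c-\ell_f)_+$ over any cluster is therefore at most $(1+o(1))\kappa_c$, uniformly in $f$.

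The number of clusters meeting $B_\varrho$ is at most $(\Delta_d+\epsilon)(2\varrho/L)^d+C_\epsilon$, for a constant $C_\epsilon$. Write the density of $X$ as $\int\mathbf 1_{B_\varrho}\,\nu(d\varrho)$ for a positive measure $\nu$. Then $\int\varrho^d\,d\nu=1/\omega_d$, and the total mass of $\nu$ is $(2\pi\sigma^2)^{-d/2}$. Hence
$$
G^*\le(1+o(1))\,\kappa_c\Big[(\Delta_d+\epsilon)(2/L)^d/\omega_d+C_\epsilon(2\pi\sigma^2)^{-d/2}\Big].
$$
The second term is negligible because $\sigma/L\to\infty$. Letting $\epsilon\to0$ in the two bounds proves the theorem. ■
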